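# Exact worst-case rates for averaged distributed estimation in heterogeneous linear time-varying models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensors of a network estimate a common regression parameter by the distributed stochastic approximation algorithm of Lei and Chen, and each sensor averages its own estimates over time. The noise is a martingale difference sequence with bounded conditional variances. The weights are doubly stochastic, with diagonal and nonzero entries bounded away from zero, and the sample Gram matrices converge to limits with positive definite sum. The regressors and the graphs may depend on past data. Let the step-size be $k^{-\beta}$ with $1/2<\beta<1$, let the Gram matrices converge at rate $n^{-\alpha}$ with $1-\beta<\alpha<1$, and let the intercommunication intervals be $O(n^\delta)$ with $0\le\delta<\beta$. The exact worst-case order, in probability, of the distance between a local average and the centralized least squares estimate is determined. This distance is $o_P(n^{-1/2})$ for all such models if and only if $\alpha+2\beta>2$ and $\delta<2\beta-1$. For bounded regressors the first condition becomes $2\alpha+3\beta>3$, and for exogenous regressors and graphs both conditions disappear. The consistency theorem of Lei and Chen is also strengthened to an almost sure rate under a weaker network condition.

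## 1. Introduction

A sensor network that works without a fusion center saves communication and does not rely on any single node. Its loss of accuracy is naturally measured against the least squares (LS) estimate that a center would compute from all the data.

Lei and Chen [1] proposed a distributed algorithm in which a sensor transmits only its estimate and a truncation counter. They proved strong consistency when the sample Gram matrices converge and the graphs are deterministic with bounded intercommunication intervals. The regressors need be neither independent nor stationary. The rate of convergence and the asymptotic properties were left open.

Centralized accuracy is known under more restrictive descriptions of the data. In [2] it is reached for constant observation matrices by exchanging matrices as well as estimates. In [3] the averaging method of Ruppert [4] and Polyak and Juditsky [5] is analyzed for Robbins–Monro observations and iid weight matrices, and [6] allows the weights to depend on the estimates. In [7] a central limit theorem is proved for iid data and prescribed communication intervals of length $o(\sqrt n)$. Finite-sample Gaussian approximations for federated schemes are given in [8, 9]. Several of these works cover nonlinear problems, which are not treated here. In another direction, [10, 11] establish consistency and rates under weaker excitation than that of [1].

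For a single sensor, linear stochastic approximation with Cesàro convergent coefficients is studied in [12, 13], averaging with ergodic data in [14], and other dependent data in [15, 16]. As far as I know, none of these works determines how much accuracy averaging can lose when the regressors or the graphs react to the estimates, even for one sensor.

In this paper, sensor $i\in\mathcal V=\{1,\dots,N\}$ observes a regressor $H_{i,k}\in\mathbb R^{d_i\times M}$ and
$$Y_{i,k}=H_{i,k}\theta^*+v_{i,k},\qquad k\ge1. \tag{1}$$
The benchmark is
$$\theta^{LS}_n=\arg\min_\theta\sum_{k=1}^n\sum_{i=1}^N\|Y_{i,k}-H_{i,k}\theta\|^2. \tag{2}$$
Theorem 3 extends the main theorem of [1] to data-dependent graphs with growing intercommunication intervals. It gives an almost sure rate and, under further conditions stated there, a limit law and first-order equivalence with (2). Theorem 4, the main result, gives the exact worst-case order of the distance between the time averages and (2) for power step-sizes. The order is different for exogenous data, for bounded regressors with feedback, and for general regressors with feedback.

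Combining pathwise stability with summation by parts goes back at least to [12]. In [16] this is used together with localization, for constant step-sizes and stationary data. The decomposition of the averaged error follows [5]. The main new steps here are the remainder estimates of Lemma 13 and the feedback constructions that attain them.

Section 2 states the algorithm and the results. Section 3 gives global pathwise bounds, and Section 4 gives local estimates on blocks of time. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

The following notation is used. The norm $\|\cdot\|$ is the Euclidean or operator norm, $I_{[\cdot]}$ is an indicator, $\mathbf 1$ is the vector of ones, and $J=\mathbf 1\mathbf 1^T/N$. An $N\times N$ matrix acts on $\mathbb R^{NM}$ through its Kronecker product with $I_M$. Set
$$A_{i,k}=H_{i,k}^TH_{i,k},\qquad \xi_{i,k}=H_{i,k}^Tv_{i,k},\qquad A_k=\mathrm{diag}\{A_{1,k},\dots,A_{N,k}\}.$$
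Dropping the sensor index of a vector means stacking, as in $v_k$ and $\xi_k$. A bar denotes the mean over sensors, as in $\bar A_k$ and $\bar\xi_k$. The graph of the weight matrix $W(k)=[\omega_{ij}(k)]$ has an edge from $j$ to $i$ when $\omega_{ij}(k)>0$. Time intervals consist of integers, and $1/\infty=0$.

## 2. Distributed estimation algorithm

### 2.1. Assumptions

**C1** There is a filtration $\{\mathcal F_k\}_{k\ge0}$ such that $H_{i,k}$ is $\mathcal F_{k-1}$-measurable and $\{v_k,\mathcal F_k\}$ is a martingale difference sequence with $\sup_k\mathbb E[\|v_k\|^2|\mathcal F_{k-1}]<\infty$ a.s. Moreover, $n^{-1}\sum_{k\le n}A_{i,k}\to R_i$ a.s. for nonrandom matrices $R_i$.

**C2** The smallest eigenvalue $\lambda$ of $R=N^{-1}\sum_iR_i$ is positive.

**C3** Every $W(k)$ is doubly stochastic with positive diagonal, and its nonzero entries are at least a constant $\eta\in(0,1)$. The matrices may depend on the data in any way.

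**C4** The step-sizes $\gamma_k>0$ are nonrandom, $k(\gamma_k/\gamma_{k+1}-1)\to\beta\in(1/2,1]$, and $k\gamma_k\to a\in(0,\infty]$.

Put
$$D_{i,n}=\sum_{k\le n}(A_{i,k}-R_i),\qquad L_n=\max_i\|D_{i,n}\|.$$
Let $b_k\ge1$ be the least integer such that the union of the graphs over $[k,k+b_k)$ is strongly connected. This interval is called the *round* starting at $k$. Its *energy* is
$$\ell_k=\sum_{m=k}^{k+b_k-1}h_m,\qquad\text{where}\quad h_m=1+\sum_i\operatorname{tr}A_{i,m}.$$

**C5** $\gamma_n(L_n+b_n)\to0$ a.s.

**Remark 1.** In [1] the regressor is only said to be adapted, but the martingale estimate used there needs it to be predictable, as in C1. Indeed, if $N=1$ and $H_{1,k}=v_{1,k}$ are independent random signs, then $H_{1,k}Y_{1,k}=\theta^*+1$ and consistency fails.

**Remark 2.** For the step-size $1/k$ of [1], C5 adds to C1 only the requirement $b_n=o(n)$, whereas [1] assumes that $b_n$ is bounded. C5 also holds for the step-sizes in [1, Remark 4].

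### 2.2. Algorithm

The algorithm is that of [1], written with step-size $\gamma_k$. Start from arbitrary nonrandom $\theta_{i,1}$ and $\sigma_{i,1}=0$, and set
$$\hat\sigma_{i,k}=\max\{\sigma_{j,k}:\omega_{ij}(k)>0\}, \tag{3}$$
$$\theta'_{i,k+1}=\Big(\sum_j\omega_{ij}(k)\theta_{j,k}I_{[\sigma_{j,k}=\hat\sigma_{i,k}]}+\gamma_kH_{i,k}^T(Y_{i,k}-H_{i,k}\theta_{i,k})\Big)I_{[\sigma_{i,k}=\hat\sigma_{i,k}]}, \tag{4}$$
$$\theta_{i,k+1}=\theta'_{i,k+1}I_{[\|\theta'_{i,k+1}\|\le\hat\sigma_{i,k}]},\qquad \sigma_{i,k+1}=\hat\sigma_{i,k}+I_{[\|\theta'_{i,k+1}\|>\hat\sigma_{i,k}]}. \tag{5}$$
Without further communication, each sensor also forms
$$\theta^{av}_{i,n}=\frac1n\sum_{k=1}^n\theta_{i,k}. \tag{6}$$

### 2.3. Convergence theorems

**Theorem 3.** *Assume C1–C5, and let $i\in\mathcal V$.*

i) *For every $r<\min\{a\lambda,\beta-1/2\}$, we have $\|\theta_{i,n}-\theta^*\|=o(n^{-r})$ a.s.*

ii) *Suppose that $2a\lambda>1$, that $\mathbb E[v_kv_k^T|\mathcal F_{k-1}]=\sigma_v^2I$ for a constant $\sigma_v^2$, and that $\sup_k\mathbb E[\|v_k\|^p|\mathcal F_{k-1}]<\infty$ a.s. for some $p>2$. Then*
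$$\gamma_n^{-1/2}(\theta_{i,n}-\theta^*)\Rightarrow\mathcal N\big(0,\ \sigma_v^2N^{-1}R(2R-I/a)^{-1}\big).$$

iii) *Suppose that $2a\lambda>1$. Suppose also that either all $H_{j,k}$ and $W(k)$ are $\mathcal F_0$-measurable, or*
$$\sqrt n\,\gamma_n^{3/2}L_n\to0\quad\text{and}\quad n\gamma_n^2\ell_n\to0\quad a.s. \tag{7}$$
*Condition (7) is automatic when $a<\infty$. Then*
$$\theta^{av}_{i,n}+a^{-1}R^{-1}(\theta_{i,n+1}-\theta^{av}_{i,n})=\theta^{LS}_n+o_P(n^{-1/2}). \tag{8}$$

Part i) uses the martingale property one sensor at a time. It therefore remains true with a separate filtration for each sensor, and it contains [1, Theorem 3], read as in Remark 1. The correction term in (8) vanishes when $a=\infty$.

For $0<\alpha<1$ and $0\le\delta<1$, consider all models, with any $N$ and $M$, that satisfy C1–C3 and
$$L_n=O(n^{1-\alpha}),\qquad b_n=O(n^\delta)\quad a.s. \tag{9}$$
They form *class III*. Those with $\sup_{i,k}\|H_{i,k}\|<\infty$ a.s. form *class II*. Those whose regressors and weights are $\mathcal F_0$-measurable (exogenous) form *class I*. Define the exponent $\chi$ as follows.

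| Class | $\chi$ |
|---|---|
| I (exogenous) | $\min\{1-\frac\beta2,\ \ \alpha+\beta-\frac12,\ \ \beta-\delta+\frac12\}$ |
| II (bounded regressors) | $\min\{1-\frac\beta2,\ \ \alpha+\frac{3\beta}2-1,\ \ \beta-\frac\delta2\}$ |
| III (general) | $\min\{1-\frac\beta2,\ \ \frac\alpha2+\beta-\frac12,\ \ \beta-\frac\delta2\}$ |

**Theorem 4.** *Let $\gamma_k=k^{-\beta}$ with $1/2<\beta<1$, and let $1-\beta<\alpha<1$ and $0\le\delta<\beta$. Fix one of the three classes.*

i) *For every model in the class and every $i\in\mathcal V$,*
$$\theta^{av}_{i,n}-\theta^{LS}_n=O_P(n^{-\chi}).$$

ii) *The class contains a model with $M=1$, $N\le2$ and iid standard Gaussian noise in which, for some $i$, this difference is not $o_P(n^{-\chi})$.*

**Corollary 5.** *Let $\gamma_k=k^{-\beta}$ with $1/2<\beta<1$, and let $0<\alpha<1$ and $0\le\delta<1$. Then $\theta^{av}_{i,n}-\theta^{LS}_n=o_P(n^{-1/2})$ at every sensor of every model in a class if and only if*

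- *class I: $\alpha+\beta>1$ and $\delta<\beta$;*
- *class II: $2\alpha+3\beta>3$ and $\delta<2\beta-1$;*
- *class III: $\alpha+2\beta>2$ and $\delta<2\beta-1$.*

**Remark 6.** The exponent $1-\beta/2$ is the familiar remainder of averaging. The other two measure the effects of the regressors and of the network. For example, take $\alpha=1/2$ and $\delta=0$. Equivalence with LS in classes I, II, III requires $\beta>1/2$, $\beta>2/3$, $\beta>3/4$, respectively. The best choices are $\beta=2/3,\ 3/4,\ 5/6$, which give $\chi=2/3,\ 5/8,\ 7/12$.

**Remark 7.** The step-size $\log(k+1)/k$ satisfies C5 and (7) in all the classes (9).

More generally, every model with C1–C3 and $b_n=o(n)$ admits a step-size with $a=\infty$ satisfying C4, C5 and (7), although this step-size depends on the law of the model. By (15) below, $X_n=(L_n+\ell_n)/n\to0$ a.s. Choose $m_1\ge2$ and $m_{j+1}\ge m_j^2$ with $\mathbb P(\sup_{n\ge m_j}X_n>8^{-j})\le2^{-j}$. Put $a_{m_j}=2^j$ and interpolate $\log a_n$ linearly in $\log n$. The Borel–Cantelli lemma gives $a_n^2X_n\to0$ a.s., so $\gamma_n=a_n/n$ works.

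## 3. Global behavior of the estimates

Throughout Sections 3–5 we assume C1–C5. In this section a sample path is fixed outside a null set, and the constants $C$ may depend on it.

Set $t_n=\sum_{k<n}\gamma_k$. By C4, $\gamma_k$ is eventually decreasing, $\gamma_k=k^{-\beta+o(1)}$, and $\beta=1$ if $a<\infty$. Also
$$\log\frac{\gamma_k}{\gamma_{k+1}}=\Big(\frac1a+o(1)\Big)\gamma_k,\qquad \frac1{\gamma_{k+1}}-\frac1{\gamma_k}=\frac{\beta+o(1)}{k\gamma_k}. \tag{10}$$
Since $1/k=(1/a+o(1))\gamma_k$ as well, for each $c>1/a$ we have
$$\gamma_k/\gamma_n+n/k\le Ce^{c(t_n-t_k)},\qquad k\le n. \tag{11}$$
Define the *blocks* $\Lambda_j=\{k:j\le t_k<j+1\}=[n_j,n_{j+1})$, and put $g_j=\gamma_{n_j}$. On $\Lambda_j$ we have $\gamma_k\asymp g_j$ and $k\asymp n_j$. For large $j$, $|\Lambda_j|\asymp1/g_j$.

Without truncations, the errors $e_{i,k}=\theta_{i,k}-\theta^*$ would satisfy
$$e_{k+1}=(W(k)-\gamma_kA_k)e_k+\gamma_k\xi_k. \tag{12}$$
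Let $\Psi(n,k)$ be the transition matrix of (12) from time $k$ to time $n$, and let $\Phi(n,k)=W(n-1)\cdots W(k)$. Both equal $I$ when $n=k$. For an interval $\Lambda$, let $u(\Lambda)$ be the maximum of $\|\sum_{m\in\Lambda'}\gamma_m\xi_m\|$ over its subintervals $\Lambda'$, and put $u_j=u(\Lambda_j)$.

For a doubly stochastic matrix, the total weight entering a set of nodes equals the total weight leaving it. An edge across a cut therefore implies an edge across it in the opposite direction. We call this property *balance*.

Part i) of the next lemma rests on a total variation bound for averaging dynamics, of the kind studied in [17, 18]. Part ii) is a standard argument, cf. [19]. Proofs are included for completeness.

**Lemma 8.** i) *For all $k\le n$,*
$$\Big\|\sum_{m=k}^{n-1}\Phi(n,m+1)\gamma_m\xi_m\Big\|\le(1+N^2/\eta)\,u([k,n)).$$

ii) *If $[k,n)$ contains $N-1$ disjoint rounds, then $\|\Phi(n,k)-J\|\le\rho:=1-\eta^N$.*

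*Proof.* i) For $x\in\mathbb R^N$ let $V(x)=\sum_{i,j}(x_i-x_j)^+$. We claim that every doubly stochastic $W$ with diagonal entries at least $\eta$ satisfies
$$V(Wx)+\eta\|Wx-x\|_1\le V(x). \tag{13}$$
First let $x$ be the indicator vector of a set $\mathcal S$, and let $y=Wx$. Then $y\in[0,1]^N$ and $\sum_iy_i=|\mathcal S|$, so
$$V(x)=|\mathcal S|(N-|\mathcal S|)=\sum_{i,j}y_i(1-y_j).$$
A term with $i\ne j$ is at least $(y_i-y_j)^+$. A diagonal term is at least $\eta|y_i-x_i|$, because $y_i\ge\eta$ on $\mathcal S$ and $1-y_i\ge\eta$ off $\mathcal S$. This proves (13) for indicators.

A general $x$ is a multiple of $\mathbf 1$ plus a nonnegative combination of indicators of nested sets. The right side of (13) is additive over this decomposition, and the left side is a seminorm vanishing at $\mathbf 1$. Hence (13) holds for all $x$.

Apply (13) successively to $W(n-1)^T,\dots,W(k)^T$, starting from a coordinate vector. Each row of $m\mapsto\Phi(n,m)$ then has total $\ell^1$-variation at most $(N-1)/\eta$. Thus $\sum_m\|\Phi(n,m+1)-\Phi(n,m)\|\le N^2/\eta$, and summation by parts proves i).

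ii) Follow one column of $\Phi(m,k)$ as $m$ increases. Its support never shrinks. If no edge crosses the boundary of the support, its least positive entry does not decrease. Otherwise, by balance, the support grows, and the least positive entry is at least $\eta$ times its previous value. The support grows in every round until it equals $\mathcal V$. So all entries of $\Phi(n,k)$ are at least $\eta^{N-1}$. Hence $\Phi(n,k)=\eta^NJ+\rho\Phi'$ with $\Phi'$ doubly stochastic, and $\|\Phi'-J\|\le1$. □

**Lemma 9.** *Let $c_0=1+\sum_i\operatorname{tr}R_i$. The limits below are taken as $k\to\infty$.*

i) *We have $\gamma_k\ell_k\to0$. For each $T$, uniformly over $0\le t_n-t_k\le T$,*
$$\sum_{m=k}^{n-1}\gamma_m(A_{i,m}-R_i)\to0,\qquad \sum_{m=k}^{n-1}\gamma_mh_m=c_0(t_n-t_k)+o(1). \tag{14}$$

ii) *For each $\varepsilon>0$, $\Phi(n,k)\to J$ uniformly over $t_n-t_k\ge\varepsilon$.*

iii) *For each $\mu\in(0,\lambda)$ and all $k\le n$,*
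$$\|\Psi(n,k)\|\le Ce^{-\mu(t_n-t_k)}.$$

*Proof.* i) By parts, the first sum in (14) equals
$$\gamma_{n-1}D_{i,n-1}-\gamma_kD_{i,k-1}+\sum_{m=k}^{n-2}(\gamma_m-\gamma_{m+1})D_{i,m}.$$
Here $|\gamma_m-\gamma_{m+1}|\le C\gamma_m/m$, and $n/k$ is bounded by (11). So C5 gives the first relation, and taking traces gives the second. Taking traces also gives
$$\ell_k\le c_0b_k+NM(L_{k-1}+L_{k+b_k-1}). \tag{15}$$
By C5 and (11), $\gamma_k\ell_k\to0$.

ii) For large $m$, the round starting at $m$ has length at most $\gamma_mb_m\to0$ on the time scale $t$. The number of disjoint rounds in $[k,n)$ therefore tends to infinity. Apply Lemma 8 ii) repeatedly.

iii) Fix a small $s_0>0$, and let $s=t_n-t_k\in[s_0,2s_0]$. Expanding the product gives
$$\Psi(n,k)=\Phi(n,k)-\sum_{m=k}^{n-1}\gamma_m\Phi(n,m+1)A_m\Phi(m,k)+\Xi.$$
With $G=\sum_{m=k}^{n-1}\gamma_mh_m$, we have $\|\Xi\|\le e^G-1-G\le c_0^2s^2+o(1)$.

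By (14), the indices within $t$-distance $\varepsilon$ of an endpoint contribute $O(\varepsilon)+o(1)$ to the sum. For the other indices, both factors $\Phi$ tend to $J$ uniformly. Since $JA_mJ=J\otimes\bar A_m$ and $\varepsilon$ is arbitrary, the sum equals $sJ\otimes R+o(1)$. Hence, for $s_0$ small and $k$ large,
$$\|\Psi(n,k)\|\le1-\lambda s+c_0^2s^2+o(1)\le e^{-\mu s}.$$
A general interval splits into such pieces and a shorter final piece, whose transition matrix is bounded by (14). Finitely many initial factors affect only $C$. □

**Lemma 10.** *For $0\le r<\beta-1/2$, we have $u_j=o(n_j^{-r})$. For $\mu\in(0,\lambda)$, every solution of (12), started at any time $k$, satisfies*
$$\|e_n\|\le Ce^{-\mu(t_n-t_k)}\|e_k\|+C\sum_{j\le t_n}e^{-\mu(t_n-j)}u_j. \tag{16}$$

*Proof.* Since $\sum_{m\le n}h_m=O(n)$, we have $\sum m^{2r}\gamma_m^2h_m<\infty$. By A1 in the Appendix, $\sum m^r\gamma_m\xi_{i,m}$ converges for each $i$. Summation by parts gives the first assertion.

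Let $[p,q)\subset\Lambda_j$, and put $z_m=\sum_{l=p}^{m-1}\Phi(m,l+1)\gamma_l\xi_l$. By Lemma 8 i), $\|z_m\|\le Cu_j$ for $p\le m\le q$. Subtracting the recursion for $z$ from (12) gives
$$e_q-\Psi(q,p)e_p=z_q-\sum_{m=p}^{q-1}\Psi(q,m+1)\gamma_mA_mz_m.$$
By Lemma 9, the right side has norm at most $Cu_j$. Cut $[k,n)$ at the block boundaries and propagate these terms to time $n$ by Lemma 9 iii). This proves (16). □

**Lemma 11.** *From some finite time on, all counters $\sigma_{i,k}$ are equal and constant, and the errors of (3)–(5) satisfy (12).*

*Proof.* By Lemma 10 there is $C_1\ge1$ such that every trajectory $x$ of the untruncated algorithm, started at any time $k$, obeys
$$1+\|x_n\|\le C_1(1+\|x_k\|),\qquad n\ge k. \tag{17}$$
The counters are nondecreasing, and a sensor whose counter increases resets its estimate to zero.

Suppose that the largest counter first equals $m\ge1$ at time $\tau$ and first equals $m+1$ at time $\tau'<\infty$. For $\tau\le k<\tau'$, put
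$$\mathcal S_k=\{i:\sigma_{i,k}=m\},\qquad x_{i,k}=\theta_{i,k}I_{[i\in\mathcal S_k]},\qquad x'_{i,k+1}=\theta'_{i,k+1}I_{[i\in\mathcal S_k]}.$$
Then $x_\tau=0$. By (4), $x'_{k+1}$ is obtained by making one untruncated step from $x_k$ and setting the components outside $\mathcal S_k$ to zero. For $k+1<\tau'$ we have $x_{k+1}=x'_{k+1}$. A sensor outside $\mathcal S_k$ cannot reach $m+1$ in one step, so $\|x'_{\tau'}\|>m$.

Call a step exceptional if $\mathcal S_k$ grows or if $k=\tau'-1$. There are at most $N$ such steps. At any other step no edge leaves $\mathcal S_k$, and by balance none enters it. On a stretch of such steps, $x$ is therefore the restriction to $\mathcal S_k$ of an untruncated trajectory.

Apply (17) to each exceptional step and to each of the at most $N$ remaining stretches. This gives $m<C_1^{2N}$. Thus the counters are bounded, and so they are eventually constant. By (3) and strong connectivity over a round, their final values coincide. □

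When $a=\infty$, (11) gives $\sum_me^{-\mu t_m}<\infty$. Comparing the errors with the solution of (12) that starts from zero at time 1, we obtain from Lemmas 9 iii) and 11 that
$$\sum_{m\le n}e_m=\sum_{k\le n}K_{n,k}\xi_k+O(1)\quad a.s.,\qquad K_{n,k}=\gamma_k\sum_{m=k+1}^n\Psi(m,k+1). \tag{18}$$
The derivation of (18) uses C5 only through three facts: the $b_k$ are finite, $\sup_j\sum_{m\in\Lambda_j}\gamma_mh_m<\infty$, and the bound of Lemma 9 iii) holds for some $\mu>0$. This observation is used in Section 6.

## 4. Local properties along blocks

By Egorov's theorem, there are events $\Omega_0$ of probability arbitrarily close to one on which the almost sure bounds and limits used here are uniform. This applies to those in the assumptions, to those in Section 3, and to (7) or (9) when they are assumed. Only countably many such statements are needed.

Fix such an event. On it, the conditional noise variances are bounded by a constant, and (12) holds from a nonrandom time $k_0$ on. We take $k_0$ to be the start of a block. The earlier errors are bounded by (5). From now on the constants are nonrandom but may depend on $\Omega_0$. Write
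$$\|X\|_*=\big(\mathbb E[\|X\|^2I_{\Omega_0}]\big)^{1/2}.$$
An $O$ or $o$ bound in this seminorm, for each such $\Omega_0$, implies the corresponding bound in probability.

**Lemma 12.** *Let $G_k$ be $\mathcal F_{k-1}$-measurable matrices with $\sum_k\|G_k\|^2h_k\le c^2$ on $\Omega_0$, where $c$ is nonrandom. Then*
$$\Big\|\sup_n\Big\|\sum_{k\le n}G_k\xi_k\Big\|\Big\|_*\le Cc.$$

*Proof.* Multiply $G_k$ by the indicator that $\sum_{m\le k}\|G_m\|^2h_m\le c^2$ and that $\mathbb E[\|v_k\|^2|\mathcal F_{k-1}]$ does not exceed its bound on $\Omega_0$. This indicator is predictable and equals one on $\Omega_0$. The resulting martingale has total conditional variance at most $Cc^2$ everywhere. Apply Doob's $L^2$ inequality. □

In particular, $\|u_j\|_*\le C\sqrt{g_j}$. If $2a\lambda>1$, choose $1/a<c<2\mu<2\lambda$ in (11) and (16). The errors of the algorithm then satisfy
$$\Big\|\max_{n_j\le n\le n_{j+1}}\|e_n\|\Big\|_*\le C\sqrt{g_j}. \tag{19}$$

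For any solution of (12), let $\Delta_k=(I-J)e_k$ be its disagreement. Averaging (12) over the sensors gives
$$\bar e_{k+1}=(I-\gamma_kR)\bar e_k+\gamma_k(\bar\xi_k-r'_k-r''_k), \tag{20}$$
where
$$r'_k=(\bar A_k-R)\bar e_k,\qquad r''_k=\frac1N\sum_iA_{i,k}\Delta_{i,k},\qquad \|r''_k\|\le h_k\|\Delta_k\|.$$
Dividing (20) by $\gamma_k$ and summing gives
$$R\sum_{k=p}^n\bar e_k=\sum_{k=p}^n(\bar\xi_k-r'_k-r''_k)+\frac{\bar e_p}{\gamma_p}-\frac{\bar e_{n+1}}{\gamma_n}+\sum_{k=p+1}^n\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)\bar e_k. \tag{21}$$
Also, by Lemma 8 i), for $s\le n$,
$$\|\Delta_n\|\le\|\Phi(n,s)-J\|\,\|\Delta_s\|+Cu([s,n))+\sum_{m=s}^{n-1}\gamma_mh_m\|e_m\|. \tag{22}$$

The following lemma is the main estimate.

**Lemma 13.** *Let $\Lambda=[p,q)\subset\Lambda_j$, and define the nonrandom numbers*
$$P=\sup_{\Omega_0}\max_{p-1\le m<q}L_m,\qquad Q=\sup_{\Omega_0}\max_{m\in\Lambda}\ell_m.$$
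*For any solution of (12) on $[p,q]$, put $X=\max_{p\le m\le q}\|e_m\|$. Then, on $\Omega_0$,*
$$\max_{n\in\Lambda}\Big\|\sum_{k=p}^nr'_k\Big\|\le CPX+U',\qquad \sum_{k\in\Lambda}h_k\|\Delta_k\|\le CQX+U'',$$
*where $\|U'\|_*\le CP\sqrt{g_j}$ and $\|U''\|_*\le C\sqrt Q$. For solutions of (12) with $\xi$ replaced by zero, the same bounds hold with $U'=U''=0$.*

*Proof.* Summation by parts and (12) give
$$\sum_{k=p}^nr'_k=\bar D_n\bar e_{n+1}-\bar D_{p-1}\bar e_p+\sum_{k=p}^n\gamma_k\bar D_k\frac1N\sum_iA_{i,k}e_{i,k}-\sum_{k=p}^n\gamma_k\bar D_k\bar\xi_k. \tag{23}$$
By (14), the first three terms are bounded by $CPX$. Let $U'$ be the maximum norm of the last term. Since $\bar D_k$ is $\mathcal F_{k-1}$-measurable, Lemma 12 gives $\|U'\|_*\le CP\sqrt{g_j}$.

For the second bound we may assume $N\ge2$. The endpoints of rounds need not be stopping times, so we partition $\Lambda$ by energy instead. Define the cells
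$$\Gamma_\nu=\Big\{k\in\Lambda:(\nu-1)NQ<\sum_{m=p}^kh_m\le\nu NQ\Big\},\qquad\nu\ge1.$$
The event $\{k\in\Gamma_\nu\}$ belongs to $\mathcal F_{k-1}$. On $\Omega_0$ we have $h_k\le\ell_k\le Q$, $g_jQ\le C$ and $\sum_{k\in\Lambda} h_k\le C/g_j$. Hence the following hold on $\Omega_0$.

- The nonempty cells are consecutive intervals, and there are at most $C/(g_jQ)$ of them.
- Each cell has energy $\sum_{k\in\Gamma_\nu}h_k\le(N+1)Q$.
- Each cell except the last has energy greater than $(N-1)Q$. It therefore contains the $N-1$ successive rounds that begin at its first index.

Put
$$w_\nu=Cu(\Gamma_\nu)+X\sum_{m\in\Gamma_\nu}\gamma_mh_m.$$
By (22) and Lemma 8 ii),
$$\max_{k\in\Gamma_\nu}\|\Delta_k\|\le\rho^{\nu-1}\|\Delta_p\|+w_\nu+\sum_{\nu'<\nu}\rho^{\nu-1-\nu'}w_{\nu'}.$$
Multiply by the energy of $\Gamma_\nu$ and sum over $\nu$. This yields
$$\sum_{k\in\Lambda}h_k\|\Delta_k\|\le CQX+U'',\qquad U''=CQ\sum_\nu u(\Gamma_\nu).$$
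Lemma 12 with $G_k=\gamma_kI_{[k\in\Gamma_\nu]}I$ gives $\|u(\Gamma_\nu)\|_*\le Cg_j\sqrt Q$. Therefore
$$\|U''\|_*\le CQ\,(g_jQ)^{-1}g_j\sqrt Q=C\sqrt Q.\qquad\square$$

Let $P_j$ and $Q_j$ be the values of $P$ and $Q$ for the whole block $\Lambda_j$, and put $\kappa_j=P_j\sqrt{g_j}+\sqrt{Q_j}$. If $2a\lambda>1$ and $n_j\ge k_0$, then Lemma 13, (19) and $g_jQ_j\le C$ give, for the errors of the algorithm,
$$\Big\|\max_{n\in\Lambda_j}\Big\|\sum_{k=n_j}^nr'_k\Big\|\Big\|_*\le CP_j\sqrt{g_j},\qquad\Big\|\sum_{k\in\Lambda_j}h_k\|\Delta_k\|\Big\|_*\le C\sqrt{Q_j}. \tag{24}$$

The noise-free case of Lemma 13 controls the kernel in (18).

**Lemma 14.** *Let $a=\infty$, and put*
$$\varepsilon_k=\sup_{m\ge k}\sup_{\Omega_0}\big\{\gamma_m(L_m+\ell_m)+(m\gamma_m)^{-1}\big\}.$$
*Then $\varepsilon_k\downarrow0$, and on $\Omega_0$, for $k\le n$,*
$$\|K_{n,k}-J\otimes R^{-1}\|\le C\big(\varepsilon_k+e^{-\lambda(t_n-t_k)/4}\big). \tag{25}$$

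*Proof.* The convergence follows from C5 and Lemma 9 i). The case $k=n$ of (25) is trivial, so let $k<n$.

For a unit vector $x$, consider the noise-free solution $x_m=\Psi(m,k+1)x$, $m>k$. Let $r'$, $r''$ and $\Delta$ refer to this solution. Lemma 9 iii) and (11) give
$$\|x_m\|\le Ce^{-\lambda(t_m-t_k)/2},\qquad\gamma_k\le C\gamma_me^{\lambda(t_m-t_k)/4}.$$
On $\Lambda_j\cap(k,n]$ we have $P+Q\le C\varepsilon_k/g_j$. Summing Lemma 13 over the blocks, we get
$$\gamma_k\Big\|\sum_{m=k+1}^nr'_m\Big\|+\gamma_k\sum_{m=k+1}^nh_m\|\Delta_m\|\le C\varepsilon_k.$$
Now multiply (21), with $p=k+1$ and $\xi=0$, by $\gamma_k$. The initial term is $\bar x+O(1/k)=\bar x+O(\varepsilon_k)$. The terminal term is $O(e^{-\lambda(t_n-t_k)/4})$. By (10), the last sum has norm at most $C\varepsilon_k\gamma_k\sum_m\|x_m\|\le C\varepsilon_k$. Since
$$K_{n,k}x=\mathbf 1\otimes\gamma_k\sum_{m=k+1}^n\bar x_m+\gamma_k\sum_{m=k+1}^n\Delta_m,$$
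the bound (25) follows. □

## 5. Proofs of Theorem 3 and Theorem 4 i)

### 5.1. Rate and limit law of the estimates

*Proof of Theorem 3 i).* We may assume $r\ge0$. Choose $c>1/a$ and $\mu<\lambda$ with $rc<\mu$. By Lemmas 10 and 11 and by (11),
$$n^r\|e_n\|\le o(1)+C\sum_{j\le t_n}e^{-(\mu-rc)(t_n-j)}n_j^ru_j\to0.\qquad\square$$

*Proof of Theorem 3 ii).* In (22), take $s$ with $t_n-t_s\in[\varepsilon,2\varepsilon]$, where $\varepsilon<1$. Lemmas 9 and 12 and (19) give $\|\Delta_n\|_*\le(C\sqrt\varepsilon+o(1))\sqrt{\gamma_n}$. Thus $\|\Delta_n\|_*=o(\sqrt{\gamma_n})$.

Let $\Pi(n,k)=\prod_{m=k}^{n-1}(I-\gamma_mR)$ and $y_n=\sum_{k<n}\gamma_k\Pi(n,k+1)\bar\xi_k$. On $\Lambda_j\cap[1,n)$, both the norm and the total variation of $k\mapsto\gamma_k\Pi(n,k+1)$ are at most $Cg_je^{-\lambda(t_n-j)}$. Solve (20) from time $k_0$ and sum by parts in each block. By (24),
$$\|\bar e_n-y_n\|_*\le Ce^{-\lambda t_n}+C\sum_{j\le t_n}e^{-\lambda(t_n-j)}g_j\kappa_j.$$
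Since $g_j(P_j+Q_j)\to0$, we have $g_j\kappa_j=o(\sqrt{g_j})$. By (11) and $2a\lambda>1$, the right side is $o(\sqrt{\gamma_n})$.

It remains to find the limit law of $y_n/\sqrt{\gamma_n}$. Put $R_a=R-I/(2a)$ and $G_{n,k}=(\gamma_k/\gamma_n)^{1/2}\Pi(n,k+1)$. By (11), $\|G_{n,k}\|\le Ce^{-c'(t_n-t_k)}$ for some $c'>0$. By (10), $G_{n,k}=e^{-(t_n-t_k)R_a}+o(1)$ uniformly for bounded $t_n-t_k$. The conditional covariance of $\bar\xi_k$ is $\sigma_v^2\bar A_k/N$. Using (14) and Riemann sums, the sum of the conditional covariances satisfies
$$\frac{\sigma_v^2}N\sum_{k<n}\gamma_kG_{n,k}\bar A_kG_{n,k}^T\to\frac{\sigma_v^2}N\int_0^\infty e^{-sR_a}Re^{-sR_a}ds=\frac{\sigma_v^2}NR(2R_a)^{-1}.$$
The numbers $\gamma_kh_k\|G_{n,k}\|^2$, $k<n$, have a bounded sum, and their maximum tends to zero. So the sum of their $p/2$-th powers tends to zero. This verifies the Lyapunov condition in A2, which proves ii). □

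### 5.2. Comparison with least squares

Let $S_n=\sum_{k\le n}\bar\xi_k$. For large $n$ the minimizer in (2) is unique, and $n(\theta^{LS}_n-\theta^*)=(R+\bar D_n/n)^{-1}S_n$. Lemma 12 gives $S_n=O_P(\sqrt n)$, so
$$n(\theta^{LS}_n-\theta^*)=R^{-1}S_n+L_n\,O_P(n^{-1/2}). \tag{26}$$

Suppose that $a=\infty$. By (10) and (19), the last three terms of (21), with $p=k_0$, have seminorm at most
$$C\gamma_n^{-1/2}+C\sum_{k\le n}k^{-1}\gamma_k^{-1/2}\le C\gamma_n^{-1/2}.$$
Here we used $\gamma_{k+1}^{-1/2}-\gamma_k^{-1/2}\sim\beta/(2k\sqrt{\gamma_k})$. The estimates (24) control the sums of $r'_k$, $r''_k$ and $\Delta_k$. Consequently,
$$\|n(\theta^{av}_{i,n}-\theta^*)-R^{-1}S_n\|_*\le C\gamma_n^{-1/2}+C\sum_{j\le t_n}\kappa_j. \tag{27}$$

If in addition the regressors and weights are $\mathcal F_0$-measurable, then so is $K_{n,k}$, and Lemma 12 applies to $\sum_k(K_{n,k}-J\otimes R^{-1})\xi_k$. Since $\varepsilon_k$ is nonincreasing and $\sum_{k\le n}h_k\le Cn$, we have $\sum_{k\le n}h_k\varepsilon_k^2\le C\sum_{k\le n}\varepsilon_k^2$. Summing over blocks gives $\sum_{k\le n}h_ke^{-\lambda(t_n-t_k)/2}\le C/\gamma_n$. So (18) and (25) yield
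$$\|n(\theta^{av}_{i,n}-\theta^*)-R^{-1}S_n\|_*^2\le C\gamma_n^{-1}+C\sum_{k\le n}\varepsilon_k^2. \tag{28}$$

*Proof of Theorem 3 iii).* When $a<\infty$, condition (7) follows from C5 and Lemma 9 i). In general, (7) gives
$$\kappa_j=o(n_j^{-1/2}/g_j)=o\Big(\sum_{k\in\Lambda_j}k^{-1/2}\Big),$$
and hence $\sum_{j\le t_n}\kappa_j=o(\sqrt n)$. For $a=\infty$, (8) now follows from (26) together with (27) or (28).

For $a<\infty$, use $\|e_k\|_*=O(k^{-1/2})$ and (10) in (21). This gives
$$R\sum_{k\le n}\bar e_k+\frac1a\Big(n\bar e_{n+1}-\sum_{k\le n}\bar e_k\Big)=S_n+o_P(\sqrt n).$$
By (24), $\sum_{k\le n}\Delta_k=o_P(\sqrt n)$. The first step in the proof of ii) needs only C1–C5 and $2a\lambda>1$, and it gives $\Delta_{n+1}=o_P(n^{-1/2})$. So $\bar e_k$ may be replaced by $e_{i,k}$ throughout, and (26) gives (8). □

*Proof of Theorem 4 i).* Here C5 holds and $a=\infty$. In all three classes $\chi<\alpha+1/2$, so the remainder in (26) is $o_P(n^{1-\chi})$.

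We have $\ell_n=O(n^{\delta'})$, where $\delta'=\delta$ in class II and, by (15), $\delta'=\max\{\delta,1-\alpha\}$ in the other classes. Therefore
$$\sum_{j\le t_n}\kappa_j\le C\sum_{k\le Cn}\big(k^{1-\alpha-3\beta/2}+k^{\delta'/2-\beta}\big)=O\big(\log n+n^{2-\alpha-3\beta/2}+n^{1+\delta'/2-\beta}\big).$$
With (27), this proves the assertion for class II. It also proves it for class III, because $\alpha+\beta>1$ implies $\alpha+3\beta/2-1>\alpha/2+\beta-1/2$.

In class I, $\varepsilon_k=O(k^{1-\alpha-\beta}+k^{\delta-\beta}+k^{\beta-1})$. The right side of (28) is then
$$O(n^\beta+n^{3-2\alpha-2\beta}+n^{1+2\delta-2\beta})=O(n^{2-2\chi}).\qquad\square$$

## 6. Extremal examples

This section proves Theorem 4 ii) and Corollary 5. Throughout, $M=1$, $\theta^*=0$ and $\gamma_k=k^{-\beta}$, and the $v_{i,k}$ are iid standard Gaussian with their natural filtration. For $N=1$ the sensor index is omitted. For $N=2$ we write $z_k=\theta_{1,k}-\theta_{2,k}$.

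*Periods of length $B(s)$* are the intervals between $s_1=1$ and $s_{\nu+1}=s_\nu+B(s_\nu)$. Within a period, $s$ denotes its first index.

We use the following consequence of uniform integrability: if $\|X_n\|_*$ is bounded and $\limsup\mathbb E[X_nI_{\Omega_0}]>0$, then $X_n$ does not tend to zero in probability.

### 6.1. The exponent $1-\beta/2$

Let $N=1$ and $H_k=1$. This model belongs to every class. By (18),
$$n(\theta^{av}_n-\theta^{LS}_n)=\sum_{k\le n}(K_{n,k}-1)v_k+O(1).$$
For large $n$ and $n-k\le n^\beta/4$, we have $K_{n,k}\le\gamma_k(n-k)\le1/2$. The sum is therefore Gaussian with variance at least $cn^\beta$. This settles the case $\chi=1-\beta/2$.

From now on $\chi<1-\beta/2$. For a model covered by Theorem 4, (21) and (26) then give
$$n\Big(\frac1N\sum_i\theta^{av}_{i,n}-\theta^{LS}_n\Big)=-R^{-1}\sum_{k\le n}(r'_k+r''_k)+o_P(n^{1-\chi}). \tag{29}$$

### 6.2. Bounded regressors with feedback: $\chi=\alpha+3\beta/2-1$

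The idea is to make $D_k$ follow the sign of the error, so that the drift term in (23) accumulates.

Let $N=1$, $p_k=k^{1-\alpha}$, $x_k=\theta_k/\sqrt{\gamma_k}$ and $\varphi(x)=\max\{-1,\min\{x,1\}\}$. Choose $k_1\ge1$ so that $p_k-p_{k-1}\le1/4$ for $k>k_1$. Put $w_k=0$ and $A_k=1$ for $k\le k_1$. For $k>k_1$, put
$$w_k=w_{k-1}+\frac{\varphi(x_k)-w_{k-1}}{8p_k},\qquad A_k=1+p_kw_k-p_{k-1}w_{k-1}.$$
Then $|w_k|\le1$ and $1/2\le A_k\le3/2$. The regressor $H_k=\sqrt{A_k}$ is predictable, $R=1$, and $D_k=p_kw_k$. So the model is in class II, and Theorem 3 ii) gives $x_k\Rightarrow\mathcal N(0,1/2)$.

We first show that $\|w_k-\varphi(x_k)\|_*\to0$. The number $w_k$ is a convex combination, with nonrandom weights, of zero and the $\varphi(x_m)$, $m\le k$. Fix $\varepsilon\in(0,1)$. The indices with $t_k-t_m\le\varepsilon$ carry total weight at least $1-\exp(-c\varepsilon/(\gamma_kp_k))$, which tends to one. Uniformly over these indices, (12), (19) and Lemma 12 give $\|x_k-x_m\|_*\le C\sqrt\varepsilon+o(1)$. Since $\varphi$ is bounded and Lipschitz, the claim follows.

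Now apply (23) on $[k_0,n]$. The boundary terms have seminorm $O(1+p_n\sqrt{\gamma_n})=O(1+n^{\beta-\chi})$. The martingale term has squared seminorm $O(\sum_{k\le n}k^{\beta-2\chi})$. Both terms are $o_P(n^{1-\chi})$. Since $\gamma_kD_k\theta_k=k^{-\chi}w_kx_k$ and $\|x_k\|_*$ is bounded,
$$\sum_{k\le n}r'_k=\sum_{k\le n}k^{-\chi}A_k\varphi(x_k)x_k+o_P(n^{1-\chi}).$$
The sum on the right is at least $\frac12\sum_{k\le n}k^{-\chi}\varphi(x_k)^2$. After division by $n^{1-\chi}$, this lower bound is uniformly bounded and its mean has a positive limit. Since $r''_k=0$, (29) shows that $\theta^{av}_n-\theta^{LS}_n$ is not $o_P(n^{-\chi})$.

### 6.3. Graphs with feedback: $\chi=\beta-\delta/2$

Let $N=2$, $H_{1,k}=1$ and $H_{2,k}=0$. Take periods of length $B=100\lceil s^\delta\rceil$. Set $W(k)=J$ if $k$ starts a period or if $z_k<0$, and $W(k)=I$ otherwise. The model belongs to classes II and III.

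On $\Omega_0$, for $k\ge k_0$,
$$z_{k+1}=z_kI_{[W(k)=I]}+\gamma_k(v_{1,k}-\theta_{1,k}).$$
The first term is zero at the start of a period and equals $z_k^+$ at other times. For $k_0\le s<k\le s+B$, it follows that $z_k$ is at least the sum of the increments $\gamma_m(v_{1,m}-\theta_{1,m})$ over $s\le m<k$, and also at least the last of them. With $Z_k=\sum_{m=s}^{k-1}\gamma_mv_{1,m}$, we obtain
$$z_k\ge Z_k^+-\gamma_{k-1}|v_{1,k-1}|-\sum_{m=s}^{k-1}\gamma_m|\theta_{1,m}|.$$

Take $\mathbb P(\Omega_0)\ge0.99$. Since $Z_k$ is Gaussian, the Cauchy–Schwarz inequality gives $\mathbb E[Z_k^+I_{\Omega_0}]\ge\frac14\gamma_{k-1}\sqrt{k-s}$. By (19), the last sum has seminorm $O(B\gamma_s^{3/2})=o(\gamma_s\sqrt B)$. Since $B\ge100$,
$$\mathbb E\Big[I_{\Omega_0}\sum_{k=s+1}^{s+B}z_k\Big]\ge\Big(\frac16-\frac1{10}-o(1)\Big)\gamma_sB^{3/2}.$$
Summing over the periods gives $\mathbb E[I_{\Omega_0}\sum_{k\le n}z_k]\ge cn^{1-\chi}$ for large $n=s_\nu$. By (24), $\|\sum_{k\le n}z_k\|_*=O(n^{1-\chi})$. Hence $\theta^{av}_{1,n}-\theta^{av}_{2,n}$ is not $o_P(n^{-\chi})$, and the two averages cannot both be within $o_P(n^{-\chi})$ of $\theta^{LS}_n$.

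### 6.4. Unbounded regressors with feedback: $\chi=\alpha/2+\beta-1/2$

Let $N=2$, $W(k)=J$ and $H_{2,k}=0$. Take periods of length $B=4\lceil s^{1-\alpha}\rceil$. In each period, $H_{1,k}=\sqrt{B/2}$ at two times and $H_{1,k}=0$ otherwise. The first time is $s$. The second is $s+1$ if $v_{1,s}>0$, and $s+2$ otherwise. The regressors are predictable, $R_1=1$, and $L_n=O(n^{1-\alpha})$. So the model is in class III.

For large $k$ we have $z_{k+1}=\gamma_k(\xi_{1,k}-A_{1,k}\theta_{1,k})$ and $r''_k=A_{1,k}z_k/4$. Thus $r''_k$ vanishes unless $k=s+1$ and $v_{1,s}>0$. The sum of $r''_k$ over a period is
$$\frac{B^{3/2}\gamma_s}{8\sqrt2}\,v_{1,s}^+-\frac{B^2\gamma_s}{16}\,\theta_{1,s}I_{[v_{1,s}>0]}.$$
Summed over the periods up to time $n$, the first terms form a nonnegative variable whose mean and $L^2$ norm are both of order $n^{1-\chi}$. This variable is not $o_P(n^{1-\chi})$.

By (19), the second terms are smaller in seminorm by a factor $O(\sqrt{B\gamma_s})=o(1)$. By (24),
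$$\sum_{k\le n}r'_k=O_P(\log n+n^{2-\alpha-3\beta/2})=o_P(n^{1-\chi}).$$
So (29) proves the lower bound for at least one sensor.

### 6.5. Exogenous data: $\chi=\alpha+\beta-1/2$ or $\chi=\beta-\delta+1/2$

Here we also allow the boundary values $\alpha=1-\beta$ and $\delta=\beta$, for which $\chi=1/2$. Both examples use the following observation.

Suppose that $B\to\infty$, that $\gamma_kB\le2$, and that for $B-1$ consecutive indices $k$,
$$F_k=(1-c\gamma_{k+1})F_{k+1}-1+o(1),\qquad c\in\{1,2\}. \tag{30}$$
For large indices, $F_{k+1}\ge-B/8$ implies $F_k\le F_{k+1}-1/3$, and $F_{k+1}<-B/8$ implies $F_k<-B/8$. So $|F_k|\le B/8$ for at most $3B/4+1$ of these indices. Hence $|F_k|>B/8$ for at least $B/5$ of them.

*Regressors.* Let $N=1$, and take periods of length $2B$ with $B=\lceil s^{1-\alpha}\rceil$. Put $H_k=\sqrt2$ on the first half of each period and $H_k=0$ on the second. Then $R=1$ and $L_n=O(n^{1-\alpha})$.

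Direct multiplication gives $|\Psi(n,k)|\le Ce^{-(t_n-t_k)/2}$, so (18) holds at the boundary value as well. Formula (26) needs only C1 and C2. Therefore
$$n(\theta^{av}_n-\theta^{LS}_n)=\sum_{k\le n}(K_{n,k}-1)\xi_k+o_P(n^{1-\chi}).$$
For $k<n$,
$$\frac{K_{n,k}}{\gamma_k}=1+(1-\gamma_{k+1}A_{k+1})\frac{K_{n,k+1}}{\gamma_{k+1}}.$$
By (10), $F_k=(K_{n,k}-1)/\gamma_k$ satisfies (30) with $c=2$ on the first half of each period contained in $[n/2,n]$. The Gaussian sum thus has variance at least a positive multiple of $n\gamma_n^2n^{2-2\alpha}=n^{2-2\chi}$.

*Graphs.* In this case $\delta>0$, because $\chi<1-\beta/2$. Let $N=2$ and $H_{1,k}=H_{2,k}=1$, and take periods of length $B=\lceil s^\delta\rceil$. Set $W(k)=J$ at the start of each period and $W(k)=I$ otherwise. Again the exponential bound on $\Psi$ is immediate, so (18) holds.

The vector $(1,-1)^T$ is an eigenvector of the symmetric matrix $K_{n,k}$. Write its eigenvalue as $-\gamma_kF_k$. Then
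$$n(\theta^{av}_{1,n}-\theta^{av}_{2,n})=-\sum_{k\le n}\gamma_kF_k(v_{1,k}-v_{2,k})+O(1).$$
Between exchanges, $F_k$ satisfies (30) with $c=1$. The variance of the Gaussian sum is therefore at least a positive multiple of $n\gamma_n^2n^{2\delta}=n^{2-2\chi}$.

Sections 6.1–6.5 cover every entry in the definition of $\chi$. This proves Theorem 4 ii). □

*Proof of Corollary 5.* Suppose first that $\alpha\le1-\beta$ or $\delta\ge\beta$. Then the stated conditions fail in each class. The corresponding boundary example of Section 6.5 has bounded nonrandom regressors and nonrandom weights, so it belongs to all three classes, and it violates the conclusion.

Otherwise Theorem 4 applies, and the conclusion holds throughout a class exactly when $\chi>1/2$. This inequality is equivalent to the stated conditions. □

## 7. Concluding remarks

For power step-sizes in the range of Theorem 4, the worst-case distance between the averaged estimates of [1] and centralized least squares has been determined exactly. Exogenous fluctuations of the regressors and graphs are harmless to first order as long as $\gamma_n(L_n+b_n)\to0$. Fluctuations of the same size that react to the data can create a bias larger than the statistical error.

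The lower bounds concern this algorithm and the worst model in each class, so particular models may behave better. Theorem 4 gives orders in probability. Exact almost sure orders, weights that are only row stochastic, and the weaker excitation conditions of [10, 11] are not treated here.

## 8. Appendix: Martingale limit theorems

Besides Doob's $L^2$ inequality, the following two results from [20, Chapters 2 and 3] are used. The forms below follow from the scalar square integrable versions by stopping and by taking linear combinations of coordinates.

**A1** If $\{X_k,\mathcal F_k\}$ is a martingale difference sequence, then $\sum_kX_k$ converges a.s. on the event $\{\sum_k\mathbb E[\|X_k\|^2|\mathcal F_{k-1}]<\infty\}$.

**A2** For each $n$, let $\{X_{n,k},\mathcal F_k\}_{k\le n}$ be a martingale difference sequence. Suppose that, in probability,
$$\sum_k\mathbb E[X_{n,k}X_{n,k}^T|\mathcal F_{k-1}]\to\Sigma,\qquad\sum_k\mathbb E[\|X_{n,k}\|^p|\mathcal F_{k-1}]\to0,$$
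where $\Sigma$ is nonrandom and $p>2$. Then $\sum_kX_{n,k}\Rightarrow\mathcal N(0,\Sigma)$.
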